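# The Optimal Yield–Effort Curve of a Stochastic Logistic Model Driven by One-Sided Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies long-run harvesting of a logistic population driven by Brownian motion and positive Lévy jumps of finite variance, including all one-sided tempered stable processes. Let $A>0$ and $m>A$ be the stochastic and mean growth rates, and let $b$ be the competition coefficient. Deng and Zhang showed that the best constant effort is $A/2$, with yield $A^2/(4b)$. We allow all adapted strategies, with no cap on instantaneous effort. For each mean effort $h\in(0,A)$ we compute the largest yield, and we show that the strategy attaining it minimizes stock fluctuations in convex order. The overall optimum uses a mean effort below $A/2$ and yields more than $mA/(4b)$. For given $A,m,b,h$, the optimal yield is smallest exactly for Brownian noise, and its largest value is attained by a tempered stable noise. When a Brownian part is present, our formula for the maximum yield extends to single-peaked, possibly non-concave growth laws with at least linear competition.

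## 1. Introduction

The yield–effort curve is a basic tool of renewable resource management. It records the catch that can be sustained at each level of effort, and its peak gives the optimal harvesting effort (OHE) and the maximum expected sustainable yield (MESY). The curve is usually computed with effort held constant. In a random environment, however, the catch also depends on when the effort is spent.

Following work on constant effort under jump noise, such as that of Zou and Wang [2], Deng and Zhang [1] considered the model
$$dx(t)=x(t)[a-h-bx(t)]\,dt+\tau x(t)\,dB(t)+\sigma x(t-)\,dL(t).\tag{1.1}$$
Here $B$ is a Brownian motion and
$$dL(t)=\int_0^\infty z\,\widetilde N(dt,dz)+\int_{z>1}z\,\nu(dz)\,dt,$$
where $\widetilde N$ is an independent compensated Poisson random measure with Lévy measure
$$\nu(dz)=e^{-\lambda z}z^{-1-\beta}\,dz,\qquad z>0,\quad 0<\beta<2,\quad \lambda>0.\tag{1.2}$$
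Put
$$A=a-\frac{\tau^2}{2}+\int_0^\infty\big[\ln(1+\sigma z)-\sigma z\mathbf 1_{\{z\le1\}}\big]\nu(dz).$$
Their main result [1, Theorem 4.1] gives the yield of a constant effort $h\in(0,A)$ and its maximum:
$$Y(h)=\frac{h(A-h)}b,\qquad h^*=\frac A2,\qquad Y^*=\frac{A^2}{4b}.\tag{1.3}$$

For diffusions, optimization over adapted strategies is well understood. Hening et al. [3] treated bounded efforts. Alvarez and Hening [4] found the optimal threshold for unrestricted harvesting, and Liang, Liu and Zervos [5] added a running payoff. Saarinen [6] recently removed the assumption that the drift has a single peak. The formulas in these works rest on the scale function and speed measure of a diffusion. For models with jumps, Framstad [7] obtained threshold policies under discounting, and Christensen and Sohr [8] studied long-run impulse control of Lévy processes. To our knowledge, the optimal yield–effort curve of (1.1) has not been determined.

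This paper determines it. Besides $A$, the comparison with (1.3) involves
$$m=a+\sigma\int_{z>1}z\,\nu(dz),\qquad \delta=m-A=\frac{\tau^2}2+\int_0^\infty[\sigma z-\ln(1+\sigma z)]\,\nu(dz).$$
We allow any measure $\nu$ on $(0,\infty)$ with $\int z^2\nu(dz)<\infty$. Assuming $A>0$ and $\delta>0$, we answer three questions.

1. **What is the largest yield at mean effort $h\in(0,A)$?** It is a quantity $\mathcal Y(h)$ computed from the stationary law of the unharvested population. The threshold strategy attaining it minimizes the long-run average of every $C^1$ convex function of the stock, among strategies with that mean effort (Theorem 4.1).

2. **What replaces $h^*$ and $Y^*$?** One scalar equation determines the optimal pair $(h^\circ,Y^\circ)$, and
$$h^\circ<h^*,\qquad Y^\circ>\frac mA\,Y^*.$$
If $\tau>0$, the formula for $Y^\circ$ also covers single-peaked growth laws satisfying (H2) below (Theorem 4.2 and Corollary 4.1).

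3. **How much does the type of noise matter?** For fixed $A,m,b,h$, we find the minimum and maximum of $\mathcal Y(h)$ over this class of noises (Theorem 4.3).

The main new step is Lemma 3.2, an inequality for the occupation measures of an arbitrary adapted strategy. It takes the place of a Hamilton–Jacobi–Bellman equation. The other tools are classical: Loynes' backward construction [9], Siegmund duality [10] in the pathwise form of Asmussen and Sigman [11], and the cut criterion of Karlin and Novikoff [12].

Section 2 defines strategies and treats extinction and persistence. Section 3 studies stationary distributions. Section 4 proves the main results, Section 5 gives numerical examples, and Section 6 discusses consequences and open problems.

## 2. Extinction and Persistence

We work with a filtration $(\mathcal F_t)$ satisfying the usual conditions. The noise is adapted, and its increments after time $t$ are independent of $\mathcal F_t$. We replace $bx$ by a competition term $c(x)$ and assume the following throughout.

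**(H1)** $a>0$, $\tau,\sigma\ge0$, $\int_0^\infty z^2\nu(dz)<\infty$ and $\delta>0$.

**(H2)** Either $c(y)=by$ with $b>0$ (the *logistic case*), or $\tau>0$, $c\in C^1[0,\infty)$, $c(0)=0$ and $\liminf_{y\to\infty}c(y)/y>0$.

The condition $\delta>0$ only says that some noise is present. Define
$$\xi(t)=At+\tau B(t)+\int_0^t\!\int_0^\infty\ln(1+\sigma z)\,\widetilde N(ds,dz).$$
This Lévy process has no negative jumps, and $\xi(t)/t\to A$ a.s. For $s\le2$ we have $\mathbb Ee^{s\xi(t)}=e^{t\psi(s)}$, where
$$\psi(s)=As+\frac{\tau^2s^2}2+\int_0^\infty\big[(1+\sigma z)^s-1-s\ln(1+\sigma z)\big]\nu(dz).$$
In particular $\psi(1)=m$.

A *strategy* is a finite, adapted, right-continuous, nondecreasing process $H$ with $H(0-)=0$. It represents cumulative effort. Given $x_0>0$, the population and the cumulative catch are defined by
$$\ln x(t)=\ln x_0+\xi(t)-H(t)-\int_0^tc(x(s))\,ds,\tag{2.1}$$
$$C(t)=\int_0^tx(s)\,dH^c(s)+\sum_{0\le s\le t}x(s)\big(e^{\Delta H(s)}-1\big),$$
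where $H^c$ is the continuous part of $H$. Thus a jump of $H$ removes the fraction $1-e^{-\Delta H}$ of the stock. In the logistic case, $H(t)=ht$ gives (1.1), with $C(t)=\int_0^thx(s)\,ds$.

A strategy has *mean effort* $h$ if $H(T)/T\to h$ a.s. It has *yield at most* $\rho$ if
$$\limsup_{T\to\infty}\frac{C(T)}T\le\rho\quad\text{a.s.}\qquad\text{and}\qquad\limsup_{T\to\infty}\frac{\mathbb EC(T)}T\le\rho.$$
It has *yield* $\rho$ if both limits exist and equal $\rho$. For constant effort this agrees with the criterion of [1].

Let $f(y)=y[m-c(y)]$. Write $\varphi_{s,t}(y)$ for the unharvested population at time $t$ started from $y$ at time $s$. For a probability measure $\mu$ on $[0,\infty)$, write $\mu(g)=\int g\,d\mu$ and let $\bar\mu$ be its mean. The occupation measure $\mu_T$ is defined by $\mu_T(g)=T^{-1}\int_0^Tg(x(t))\,dt$. A *limit law* of a strategy is a weak limit of $\mu_T$ on $[0,\infty)$ along a sequence $T\to\infty$. It may depend on the sample path.

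**Lemma 2.1.** *For every strategy, (2.1) has a unique global positive solution, with the following properties.*

*(i) If $x(s)\le y$, then $x(t)\le\varphi_{s,t}(y)$ for all $t\ge s$.*

*(ii) There is a mean-zero martingale $M$, with $M(T)/T\to0$ a.s., such that*
$$x(T)+C(T)=x_0+\int_0^Tf(x(t))\,dt+M(T).\tag{2.2}$$

*(iii) $\limsup_{T\to\infty}T^{-1}\int_0^Tx(t)^2dt<\infty$ a.s.*

**Proof of Lemma 2.1.** On each path, $\ln x-\xi+H$ solves an ordinary differential equation with locally Lipschitz right-hand side. Since $c\ge-c_0$ for some constant $c_0$, we have $x(t)\le x_0e^{\xi(t)+c_0t}$. Hence $c(x)$ is bounded on bounded time intervals, and the solution is global.

(i) The function $D(r)=\ln x(r)-\ln\varphi_{s,r}(y)$ has no upward jumps. Suppose $D(t)>0$, and let $t_0=\sup\{r\in[s,t]:D(r)\le0\}$. Then $D(t_0)\le0$, and $0<D(r)\le K\int_{t_0}^rD$ on $(t_0,t]$ for a path-dependent constant $K$. This contradicts Gronwall's inequality.

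(ii), (iii) Itô's formula gives (2.2) with
$$M(T)=\tau\int_0^Tx(t)\,dB(t)+\sigma\int_0^T\!\int_0^\infty x(t-)z\,\widetilde N(dt,dz).$$
Since $\psi(2)<\infty$, this martingale is square integrable. By (H2), $f(y)\le K-\varepsilon y^2$ for some constants $K,\varepsilon>0$. Therefore
$$\varepsilon\int_0^Tx(t)^2dt\le x_0+KT+M(T).$$
Taking expectations and using the Itô isometry gives $\mathbb EM(T)^2=O(1+T)$. By Doob's inequality, $\sum_n4^{-n}\mathbb E\sup_{T\le2^n}M(T)^2<\infty$. Hence $M(T)/T\to0$ a.s., and the last display gives (iii). ∎

By (iii), almost surely $(\mu_T)_{T\ge1}$ is tight, and the means converge along every weakly convergent sequence. Since $f$ is continuous and bounded above, (2.2) and Fatou's lemma give
$$\text{a.s., }\mu(f)\le\rho\text{ for every limit law }\mu\quad\Longrightarrow\quad\text{the yield is at most }\rho.\tag{2.3}$$

**Theorem 2.1.** *Consider the logistic case.*

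*(i) If $A\le0$, every strategy has yield $0$.*

*(ii) A strategy with mean effort $h\ge A$ has yield $0$. If $h>A$, then $x(t)\to0$ a.s.*

*(iii) Under a strategy with mean effort $h<A$, $T^{-1}\int_0^Tx(t)\,dt\to(A-h)/b$ a.s.*

**Proof of Theorem 2.1.** By (2.1), $x(t)\exp(b\int_0^tx)=x_0e^{\xi(t)-H(t)}$. Integration gives
$$\exp\Big(b\int_0^tx\Big)=1+bx_0\int_0^te^{\xi-H},\qquad x(t)=\frac{x_0e^{\xi(t)-H(t)}}{1+bx_0\int_0^te^{\xi-H}}.\tag{2.4}$$
Under mean effort $h$ we have $(\xi(t)-H(t))/t\to A-h$. So the time average of $x$ tends to $(A-h)^+/b$, and $x(t)\to0$ if $h>A$. If $A\le0$, the time average tends to $0$ for every strategy, because $H\ge0$. When the time average tends to $0$, the only limit law is the point mass at $0$, and (2.3) applies with $\rho=0$. ∎

## 3. Stationary Distributions

From now on $A>0$. For $k>0$, the *threshold strategy* $H_k$ and its population $x_k$ are defined by (2.1) together with
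$$H_k(t)=\sup_{0\le s\le t}\Big[\ln\frac{x_0}k+\xi(s)-\int_0^sc(x_k(r))\,dr\Big]^+.$$
This Skorokhod problem has a unique adapted solution by Picard iteration, because $r\mapsto c(e^r)$ is Lipschitz on $(-\infty,\ln k]$. We have $x_k\le k$, the measure $dH_k$ is carried by $\{t:x_k(t)=k\}$, and $x_k(t)=\min\{k,x_k(t-)e^{\Delta\xi(t)}\}$ for $t>0$.

Extend $\xi$ to negative times using independent increments, and put
$$Z_k(t)=\inf_{s\le t}\varphi_{s,t}(k)\in[0,k].$$
Continuous dependence on initial data shows that $s\mapsto\varphi_{s,t}(k)$ is right-continuous. So $Z_k(t)$ is a fixed measurable function of the increments of $\xi$ seen from time $t$, and $Z_k$ is stationary and ergodic. Let $\pi_k$ be the law of $Z_k(0)$, and set
$$q(y,k)=\pi_k[0,y),\qquad 0<y\le k.$$

**Lemma 3.1.** *The function $q$ is left-continuous in $y$, and nonincreasing and right-continuous in $k$. It is positive if $\tau>0$. Moreover,*
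$$q(y,k)=q(y,v)\,q(v,k),\qquad 0<y\le v\le k.\tag{3.1}$$

**Proof of Lemma 3.1.** The process $\hat\xi(s)=-\xi((-s)-)$, $s\ge0$, has the same law as $\xi$. Let $\hat X$ solve
$$\ln\hat X(s)=\ln y-\hat\xi(s)+\int_0^sc(\hat X(r))\,dr,$$
with $\hat X=\infty$ after explosion. Before explosion, $\hat X(s-)$ is the state at time $-s$ from which the unharvested population reaches $y$ at time $0$. Solutions do not cross, so $\varphi_{-s,0}(k)<y$ if and only if $\hat X(s-)>k$. Hence
$$q(y,k)=\mathbb P_y\Big(\sup_{s\ge0}\hat X(s)>k\Big).\tag{3.2}$$
This gives the stated properties in $k$. Left-continuity in $y$ holds by definition. Since $\ln\hat X(1)\ge\ln y-\hat\xi(1)-c_0$, we have $q>0$ when $\tau>0$.

The process $\hat X$ has no upward jumps, so it equals $v$ at its first passage above $v$. The strong Markov property at that time gives (3.1). ∎

**Lemma 3.2.** *For any strategy, almost surely every limit law $\mu$ satisfies*
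$$\mu[0,y)\ge q(y,k)\,\mu[0,k]\qquad\text{for all }0<y\le k.\tag{3.3}$$

**Proof of Lemma 3.2.** Fix rationals $0<y\le k$ and a step $\eta=2^{-n}$. Let $E_j(t)$ be the event that $j$ is the least integer $i\ge1$ with $\varphi_{t-i\eta,t}(k)<y$. These events are disjoint, and $p_j=\mathbb P(E_j(t))$ does not depend on $t$. By Lemma 2.1(i), for $t\ge J\eta$,
$$\mathbf 1_{\{x(t)<y\}}\ge\sum_{j=1}^J\mathbf 1_{\{x(t-j\eta)\le k\}}\mathbf 1_{E_j(t)}.\tag{3.4}$$

The event $E_j(t)$ depends only on the increments of $\xi$ in $(t-j\eta,t]$. Since the strategy is adapted,
$$U_j(t)=\mathbf 1_{\{x(t-j\eta)\le k\}}\big(\mathbf 1_{E_j(t)}-p_j\big)$$
is bounded, $\mathcal F_t$-measurable and centered given $\mathcal F_{t-j\eta}$. Its values at times at least $j\eta$ apart are therefore orthogonal, so $\mathbb E(\int_{j\eta}^TU_j)^2=O(T)$. The Borel–Cantelli lemma along $T=1,4,9,\dots$, together with boundedness, gives $T^{-1}\int_{j\eta}^TU_j\to0$ a.s.

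Discard one null set for all $y,k,n,j$. Averaging (3.4) and using the portmanteau theorem, we obtain for every limit law
$$\mu[0,y]\ge\mu[0,k)\sum_{j=1}^Jp_j.$$
Let $J\to\infty$ and then $n\to\infty$. By right-continuity of $s\mapsto\varphi_{s,0}(k)$, the sum tends to $\mathbb P(Z_k(0)<y)=q(y,k)$. For real $y\le k$, approximate $k$ strictly from above and then $y$ strictly from below by rationals. The continuity properties in Lemma 3.1 give (3.3). ∎

**Theorem 3.1.** *Let $A>0$.*

*(i) Under $H_k$, $\mu_T\to\pi_k$ weakly a.s., and the yield is $\pi_k(f)$.*

*(ii) Without harvesting, $\mu_T$ converges weakly a.s. to a deterministic law $\pi$ that does not depend on $x_0$. Put $F(y)=\pi[0,y)$. If $F(k)>0$, then $\pi_k$ is $\pi$ conditioned on $[0,k)$. If $\tau>0$, then $F>0$ on $(0,\infty)$.*

*(iii) For any strategy, almost surely every limit law satisfies*
$$\mu[0,y)\,F(k)\ge F(y)\,\mu[0,k),\qquad0<y\le k.\tag{3.5}$$

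The truncation property in (ii) is familiar from the theory of finite dams. For diffusions it appears in [4].

**Proof of Theorem 3.1.** (i) We first show that $x_k$ reaches $k$ a.s. Choose $\varepsilon\in(0,k)$ with $c\le A/2$ on $[0,\varepsilon]$. On the event that $k$ is never reached, $H_k=0$. On this event $x_k>\varepsilon$ at arbitrarily large times, since otherwise (2.1) would give $\ln x_k\to\infty$. Consider the stopping times $t_0=0$ and $t_{n+1}=\inf\{t\ge t_n+1:x_k(t)>\varepsilon\}$. For $n\ge1$ and $t_n<\infty$, the event
$$\xi(t_n+1)-\xi(t_n)>\ln(k/\varepsilon)+\max_{[0,k]}c$$
forces $x_k$ to reach $k$. It has a fixed positive conditional probability, because $\xi(1)$ is unbounded above. So $k$ is reached a.s.

Let $t$ be any later time, and let $s=\sup\{r\le t:x_k(r)=k\}$. There are no downward jumps, so $x_k(s)=k$. Thus
$$x_k(t)=\varphi_{s,t}(k)\ge Z_k(t)\qquad\text{for all large }t.\tag{3.6}$$
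By the ergodic theorem, every limit law satisfies $\mu[0,y)\le q(y,k)$ for $y\le k$. Since $\mu[0,k]=1$, Lemma 3.2 gives the reverse inequality. Hence $\mu=\pi_k$. The yield follows from (2.2) and bounded convergence.

(ii) The unharvested population dominates $x_K$ for every integer $K\ge1$. By (i) and Lemma 3.2, its limit laws satisfy
$$q(y,K)\,\mu[0,K]\le\mu[0,y)\le q(y,K),\qquad y\le K.$$
Letting $K\to\infty$ identifies the limit law uniquely, with $F(y)=\lim_Kq(y,K)$. Now (3.1) gives
$$F(y)=q(y,k)F(k),\qquad y\le k.\tag{3.7}$$
This proves the truncation property. It also gives $F>0$ when $\tau>0$, because $F(k)>0$ for large $k$.

(iii) Multiply (3.3) by $F(k)$ and use (3.7). ∎

In the logistic case these laws are explicit. Power series for exponential functionals of one-sided Lévy processes are due to Patie [13]. We include a short proof of the form we need.

**Theorem 3.2.** *Consider the logistic case with $A>0$.*

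*(i) The law $\pi$ is that of $1/(bI)$, where $I=\int_0^\infty e^{-\hat\xi(s)}ds$. It has no atoms, unbounded support and mean $A/b$. If $F(k)=0$, then $\pi_k$ is the point mass at $k$.*

*(ii) The map $k\mapsto\bar\pi_k$ is continuous and nondecreasing from $(0,\infty)$ onto $(0,A/b)$, and $\bar\pi_k$ determines $\pi_k$. The strategy $H_k$ has mean effort $A-b\bar\pi_k$, and $\ln x_k(T)=o(T)$ a.s.*

*(iii) Suppose that $\tau>0$, or that $\sigma>0$ and $\int_0^1z\,\nu(dz)=\infty$. Let $\theta$ be the positive root of $\psi(-\theta)=0$. Then $F$ is a positive multiple of the everywhere convergent series*
$$W(y)=\sum_{n\ge0}\alpha_ny^{\theta+n},\qquad\alpha_n=(-b)^n\prod_{j=1}^n\frac{\theta+j-1}{\psi(-\theta-j)}.\tag{3.8}$$

**Proof of Theorem 3.2.** By (2.4),
$$\frac1{Z_k(t)}=\sup_{s\le t}\Big\{\frac{e^{\xi(s)-\xi(t)}}k+b\int_s^te^{\xi(r)-\xi(t)}dr\Big\}.\tag{3.9}$$
So $Z_k$ is positive and nondecreasing in $k$, while $Z_k/k$ is nonincreasing. As $k\to\infty$, $Z_k$ increases to a stationary unharvested solution $Z_\infty$ with $Z_\infty(0)=1/(bI)$.

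(i) Since $F=\lim_Kq(\cdot,K)$, the law of $Z_\infty(0)$ is $\pi$. We use [14, Theorem 2.2]: if a Lévy process $\hat\xi$ tends to $+\infty$ and the a.s. finite integral $I$ has an atom, then $\int_0^te^{-\hat\xi}=\kappa(1-e^{-\hat\xi(t)})$ for all $t$ and some constant $\kappa\ne0$. This would make $\hat\xi$ deterministic, so $\pi$ has no atoms.

The proof of Theorem 3.1(i) shows that an unharvested solution is unbounded. Hence $\pi$ has unbounded support. Its mean is $A/b$ by Theorem 2.1(iii).

Suppose $F(k)=0$, and let $k_0=\sup\{y:F(y)=0\}\ge k$. For $K>k_0$, Theorem 3.1(ii) gives $Z_K(0)\ge k_0$ a.s. Thus $Z_k(0)\ge(k/K)Z_K(0)\ge kk_0/K$. Letting $K\downarrow k_0$ gives $Z_k(0)=k$.

(ii) The two monotonicity properties give continuity of $\bar\pi_k$. They also show that $\bar\pi_k=\bar\pi_{k'}$ forces $Z_k(0)=Z_{k'}(0)$ a.s. We have $0<\bar\pi_k\le k$ and $\bar\pi_k\uparrow A/b$. The value $A/b$ is not attained, because $\pi$ has unbounded support.

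Since $\xi(t)/t\to A$ as $t\to\pm\infty$, (3.9) gives $\ln Z_k(T)=o(T)$. By (3.6), $\ln x_k(T)=o(T)$. Dividing (2.1) by $T$ now gives the mean effort.

(iii) Under the hypothesis, $\psi(-s)/s\to\infty$. The convex function $s\mapsto\psi(-s)$ vanishes at $0$ with slope $-A$, so $\theta$ exists and is unique. Moreover $\alpha_n/\alpha_{n-1}\to0$.

The generator of $\hat X$ maps $y^s$ to $\psi(-s)y^s+bsy^{s+1}$. The series (3.8) and its first two derivatives in $\ln y$ converge uniformly on $(0,k]$. Applying the generator term by term shows that it annihilates $W$. So $W(\hat X)$, stopped at the first passage above $k$, is a bounded martingale.

Before explosion,
$$\hat X(s)=\frac{ye^{-\hat\xi(s)}}{1-by\int_0^se^{-\hat\xi}}.$$
If $\hat X$ never exceeds $k$, then $byI\le1$. Since $I$ has no atoms, on this event $byI<1$ and $\hat X(s)\to0$ a.s. Optional stopping and (3.2) give $W(y)=q(y,k)W(k)$. As $W$ is positive near $0$, we get $W(k)>0$ for every $k$. Comparison with (3.7) finishes the proof. ∎

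## 4. Optimal Harvesting

We begin with the yield–effort curve. In the logistic case, for $h\in(0,A)$, choose $k$ with $\bar\pi_k=(A-h)/b$ and define
$$\mathcal Y(h)=\int y(m-by)\,\pi_k(dy).$$
This is well defined by Theorem 3.2(ii). If $X$ has law $\pi$ and $F(k)>0$, the definition reads
$$h=A-b\,\mathbb E[X\mid X<k],\qquad\mathcal Y(h)=\mathbb E[X(m-bX)\mid X<k].\tag{4.1}$$
If $F(k)=0$, it reads $h=A-bk$ and $\mathcal Y(h)=k(m-bk)$.

**Theorem 4.1.** *Consider the logistic case under (H1), with $0<h<A$ and $k$ as above.*

*(i) The strategy $H_k$ has mean effort $h$ and yield $\mathcal Y(h)$.*

*(ii) Every strategy with mean effort $h$ has yield at most $\mathcal Y(h)$. Moreover, almost surely, for every convex $g\in C^1[0,\infty)$,*
$$\liminf_{T\to\infty}\frac1T\int_0^Tg(x(t))\,dt\ge\pi_k(g),\tag{4.2}$$
*with equality under $H_k$.*

*(iii) The supremum of $\liminf_T\mathbb EC(T)/T$ over absolutely continuous strategies with mean effort $h$ is also $\mathcal Y(h)$.*

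**Proof of Theorem 4.1.** Part (i) follows from Theorems 3.1(i) and 3.2(ii).

(ii) Let $\mu$ be a limit law. Put $G(y)=\mu[0,y)$ and $G_k(y)=\pi_k[0,y)$. By Theorem 2.1(iii), $\bar\mu=\bar\pi_k$, so $\int_0^\infty(G_k-G)\,dy=0$.

Suppose $G(v)>G_k(v)$. Then $v\le k$, and for every $y\le v$, Lemmas 3.2 and 3.1 give
$$G(y)\ge q(y,v)G(v)\ge q(y,v)q(v,k)=G_k(y).$$
Let $y_0$ be the supremum of such $v$, with $y_0=0$ if there are none. Then $G\ge G_k$ on $(0,y_0)$ and $G\le G_k$ on $(y_0,\infty)$. For convex $g$,
$$\mu(g)-\pi_k(g)=\int_0^\infty[g'(y)-g'(y_0)]\,[G_k(y)-G(y)]\,dy\ge0.$$
The function $g$ is the sum of an affine function and a nonnegative continuous function. Since the means of $\mu_T$ converge, (4.2) follows. Taking $g=-f$ and applying (2.3) gives the yield bound.

(iii) Set $H_k=0$ at negative times, and let $H^\varepsilon(t)=\varepsilon^{-1}\int_{t-\varepsilon}^tH_k(s)\,ds$. This strategy is absolutely continuous. It satisfies $H_k(t-\varepsilon)\le H^\varepsilon(t)\le H_k(t)$, so its mean effort is $h$. By (2.4), its population satisfies
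$$x^\varepsilon(t)\le x_k(t-\varepsilon)\,e^{\xi(t)-\xi(t-\varepsilon)},\qquad t\ge\varepsilon.$$
Hence $\mathbb Ex^\varepsilon(t)\le ke^{\varepsilon m}$ and $\mathbb Ex^\varepsilon(t)^2\le e^{\varepsilon\psi(2)}\mathbb Ex_k(t-\varepsilon)^2$. By (2.2), Theorem 2.1(iii) and Fatou's lemma,
$$\liminf_{T\to\infty}\frac{\mathbb EC^\varepsilon(T)}T\ge m\bar\pi_k-be^{\varepsilon\psi(2)}\int y^2\,\pi_k(dy).$$
The right-hand side tends to $\mathcal Y(h)$ as $\varepsilon\downarrow0$. ∎

We next optimize over all strategies, including those that have no mean effort.

**Theorem 4.2.** *Assume (H1), (H2) and $A>0$. Suppose that $f$ is strictly increasing on $[0,\hat y]$ and strictly decreasing on $[\hat y,\infty)$. If $F(\hat y)>0$, the equation*
$$\int_0^kf'(y)F(y)\,dy=0\tag{4.3}$$
*has a unique root $k^\circ>\hat y$. If $F(\hat y)=0$, put $k^\circ=\hat y$.*

*(i) Every strategy has yield at most $Y^\circ=f(k^\circ)$, and $H_{k^\circ}$ has yield $Y^\circ$.*

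*(ii) In the logistic case, $h^\circ=A-b\bar\pi_{k^\circ}$ is the unique maximizer of $\mathcal Y$, and $0<h^\circ<A/2$.*

Under the hypothesis of Theorem 3.2(iii), equation (4.3) and the optimal yield become
$$\sum_{n\ge0}\alpha_nk^n\Big(\frac m{\theta+n+1}-\frac{2bk}{\theta+n+2}\Big)=0,\qquad Y^\circ=k^\circ(m-bk^\circ).$$
This covers the measure (1.2) whenever $\tau>0$, and also when $\tau=0$ and $\beta\ge1$. Without jumps, part (i) reduces to the formula of [4]. A non-concave example is $c(y)=y^2-y$ with $\tau>0$, which describes a weak Allee effect.

**Proof of Theorem 4.2.** If $F(\hat y)=0$, then $\tau=0$, so we are in the logistic case. By Theorem 3.2(i), $\pi_{\hat y}$ is the point mass at the unique maximizer $\hat y=m/(2b)$ of $f$. All claims follow from (2.3) and Theorems 3.1 and 3.2, with $h^\circ=A-m/2<A/2$. Assume now that $F(\hat y)>0$.

(i) Denote the integral in (4.3) by $\Theta(k)$. Left-continuity of $F$ gives $\Theta(\hat y)>0$. Beyond $\hat y$, $\Theta$ decreases strictly to $-\infty$. So $k^\circ$ exists and is unique. By (3.7),
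$$\pi_{k^\circ}(f)=f(k^\circ)-\Theta(k^\circ)/F(k^\circ)=f(k^\circ),$$
which is therefore the yield of $H_{k^\circ}$.

Let $\mu$ be a limit law of any strategy. Put $G(y)=\mu[0,y)$ and $\kappa=G(\hat y)/F(\hat y)$. By (3.5), $G\ge\kappa F$ to the left of $\hat y$ and $G\le\kappa F$ to its right. Thus $f'G\ge\kappa f'F$ everywhere, and
$$\mu(f)\le\int f(y\wedge k^\circ)\,\mu(dy)=f(k^\circ)-\int_0^{k^\circ}f'G\,dy\le f(k^\circ)-\kappa\Theta(k^\circ)=Y^\circ.$$
Now apply (2.3).

(ii) Equality in the last display forces $\mu[0,k^\circ]=1$ and, by left-continuity, $G=\kappa F$ on $(0,k^\circ]$. Then (3.3) and (3.7) give $G(k^\circ)\ge q(k^\circ,k^\circ)=1$, so $\mu=\pi_{k^\circ}$. Each $\pi_k$ is a limit law, so $h^\circ$ is the unique maximizer. It is positive by Theorem 3.2(ii).

Write $k=k^\circ$ and $u=\bar\pi_k<k$. The measure $dH_k$ is carried by $\{x_k=k\}$, and $e^s-1\ge s$, so $C\ge kH_k$. Hence $f(k)\ge kh^\circ$, that is, $h^\circ\le m-bk$.

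Since $\pi_k$ has no atoms, Jensen's inequality gives $f(k)=\pi_k(f)<f(u)$. As $f(k)-f(u)=(k-u)(m-bk-bu)$, we conclude that
$$h^\circ\le m-bk<bu=A-h^\circ.\qquad∎$$

To compare noises, let $\mathcal Y_B$ be the optimal curve of the logistic model with the same $A,m,b$ and no jumps. That model has $a=m$, $\tau^2=2\delta$ and $\sigma=0$. Put $p(y)=y^{A/\delta-1}e^{-by/\delta}$.

**Theorem 4.3.** *Consider the logistic case under (H1), with $0<h<A$. Then*
$$\frac mA\,Y(h)<\mathcal Y_B(h)\le\mathcal Y(h)\le Y(h)+\frac{\delta(A-h)}b.\tag{4.4}$$
*The Brownian curve is given parametrically by*
$$h=\frac{\delta k\,p(k)}{\int_0^kp},\qquad\mathcal Y_B(h)=kh,\qquad k>0.\tag{4.5}$$
*The middle inequality in (4.4) is an equality if and only if $\xi$ has no jumps. For any prescribed $0<h<A<m$ and $b>0$, the last inequality is an equality for some model with $\tau=0$ and the measure (1.2) with $\beta=1/2$.*

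**Proof of Theorem 4.3.** Put $u=(A-h)/b$.

*Step 1: the Brownian curve.* For the model without jumps, $\theta=A/\delta$ and (3.8) gives $W'=\theta p$. We have
$$(\delta yp)'=(A-by)p,\qquad(\delta y^2p)'=fp.\tag{4.6}$$
Integrating over $(0,k)$ and using (4.1) gives (4.5). Also $f(y)>(m-bk)y$ on $(0,k)$, so $\mathcal Y_B(h)>(m-bk)u$. Substituting $k=\mathcal Y_B(h)/h$ and $h+bu=A$ gives $A\mathcal Y_B(h)>mhu=mY(h)$.

*Step 2: the upper bound.* Jensen's inequality gives
$$\mathcal Y(h)\le f(u)=Y(h)+\delta(A-h)/b,$$
with equality exactly when the corresponding $\pi_k$ is a point mass.

To obtain equality, take $\tau=0$ and $\beta=1/2$ in (1.2). Then $\xi$ is the sum of a linear drift $d_0t$ and positive jumps, where $d_0=a-\sigma\int_0^1z\,\nu(dz)$. Moreover
$$A-d_0\le\sqrt\sigma\int_0^\infty\ln(1+z)z^{-3/2}dz<7\sqrt\sigma.\tag{4.7}$$
Choose $\sigma>0$ with $7\sqrt\sigma\le h$. As $\lambda$ runs through $(0,\infty)$, $\delta$ decreases continuously from $\infty$ to $0$. So we can choose $\lambda$ to match $m-A$, and then $a$ to match $A$. Now $d_0\ge A-h=bu>0$, and in particular $a>0$. Since $\xi(t)-\xi(s)\ge bu(t-s)$ for $s\le t$, (3.9) gives $Z_u=u$. Hence $\mathcal Y(h)=f(u)$.

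*Step 3: a convex test function.* Return to the given model, and choose $k$ with $\bar\pi_k=u$. Define $\ell\in(0,k)$ and $R$ by
$$R(y)=(k-y)(y-\ell),\qquad\int_0^kRp\,dy=0.$$
The function $R$ is negative on $(0,\ell)$, positive on $(\ell,k)$ and negative beyond $k$. Hence $\int_0^KRp\le0$ for every $K$. In particular, the Brownian threshold law with mean $u$ gives $R$ a nonpositive integral. Since $f-bR$ is affine,
$$\mathcal Y(h)-\mathcal Y_B(h)\ge b\,\pi_k(R).\tag{4.8}$$

Write $R(y)=\sum R_ny^n$. Define $w(y)=\sum_{n\ge0}w_ny^n$ by $w_{-1}=0$ and
$$(A+n\delta)w_n=bw_{n-1}-R_n.$$
This series converges everywhere and solves
$$\delta yw'+(A-by)w=-R.\tag{4.9}$$
By (4.6), $(\delta ypw)'=-Rp$, and integration over $(0,k)$ gives $w(k)=0$. Then (4.9) gives $w'(k)=0$. Also $w(0)=k\ell/A>0$.

Since $R_n=0$ for $n\ge3$, all $w_n$ with $n\ge2$ have the sign of $w_2$. If $w_2\le0$, then $w$ is concave on $[0,k]$ and lies below its tangent at $k$, which is zero. This contradicts $w(0)>0$. So $w$ is strictly convex on $[0,k]$. Redefine $w=0$ on $[k,\infty)$. The new function is convex and $C^1$ on $[0,\infty)$.

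*Step 4: the effect of jumps.* Let $V'(r)=w(e^r)$. Then $V\in C^2(\mathbb R)$ has bounded first and second derivatives and is constant on $[\ln k,\infty)$. So harvesting under $H_k$ does not change $V(\ln x_k)$.

Put $j=\ln(1+\sigma z)$. We have
$$V(r+j)-V(r)-jV'(r)=\int_0^j(j-s)V''(r+s)\,ds,\qquad\int_0^j(j-s)e^s\,ds=\sigma z-j.$$
Itô's formula, (4.9) and the definition of $\delta$ therefore show that
$$V(\ln x_k(T))-\int_0^T(Q-R)(x_k(t))\,dt$$
is a martingale, where
$$Q(y)=\int_0^\infty\!\int_0^j(j-s)\,ye^s\big[w'(ye^s)-w'(y)\big]\,ds\,\nu(dz).$$
The martingale has variance $O(T)$, so it is $o(T)$ a.s. By Theorem 3.2(ii), $V(\ln x_k(T))=o(T)$ as well. The function $Q$ is continuous on $[0,k]$ by dominated convergence. Theorem 3.1(i) thus gives $\pi_k(R)=\pi_k(Q)$.

Convexity of $w$ gives $Q\ge0$, so (4.8) proves the middle inequality. Suppose $\xi$ has jumps. Then $Q>0$ on $(0,k)$, and the inequality is strict when $F(k)>0$. When $F(k)=0$, we have $\mathcal Y(h)=f(u)>\mathcal Y_B(h)$ by Jensen's inequality. Without jumps, the two models coincide. ∎

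**Corollary 4.1.** *In the logistic case under (H1), with $A>0$,*
$$\frac{mA}{4b}<Y^\circ<\frac{mA}b.$$

**Proof of Corollary 4.1.** For the lower bound, take $h=A/2$ in (4.4). For the upper bound, $Y^\circ=\pi_{k^\circ}(f)\le m\bar\pi_{k^\circ}<mA/b$. ∎

## 5. Numerical Examples

The following values are obtained from the formulas above.

### (1) The yield–effort curve

Take $A=b=1$ and $m=2$. Then (4.5) reads $h=k/(e^k-1)$ and $\mathcal Y_B=k^2/(e^k-1)$. For every noise satisfying (H1) with these growth rates, $\mathcal Y(h)$ lies between the last two columns of Table 1.

**Table 1.** Constant-effort yield and sharp bounds on the optimal yield.

| Brownian threshold $k$ | $h$ | $Y(h)$ | $\mathcal Y_B(h)$ | Upper bound |
|---|---|---|---|---|
| 3 | 0.157 | 0.132 | 0.472 | 0.975 |
| 1.594 | 0.406 | 0.241 | 0.648 | 0.835 |
| 1 | 0.582 | 0.243 | 0.582 | 0.661 |
| 0.5 | 0.771 | 0.177 | 0.385 | 0.406 |

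In particular $Y^\circ>0.647$ for all such noises, whereas $Y^*=0.25$.

### (2) Weak noise

The baseline parameters of [1] are $a=1.5$, $b=0.1$, $\beta=0.7$, $\lambda=1$, $\tau^2=0.01$ and $\sigma=0.005$. They give $A\approx1.49625$, $m\approx1.50126$ and $Y^*\approx5.597$. Corollary 4.1 and the bound $Y^\circ\le\max f=m^2/(4b)$ give $5.615<Y^\circ<5.635$. The gain here is below one percent.

### (3) Weak tempering

Take $\tau=0$, $\beta=1/2$, $b=1$ and $\sigma=10^{-4}$. Choose $\lambda=\sigma^2\Gamma(1/2)^2$, and choose $a$ so that $d_0=1$. Then $m=2$, and $A<1.07$ by (4.7). As in Step 2 above, $Z_1=1$. Hence $Y^\circ=1$ and $h^\circ<0.07$, whereas $Y^*<0.287$ and $h^*>0.5$.

## 6. Analysis and Conclusions

We summarize the consequences for the logistic model with $A>0$.

### (1) Effort and yield

Whenever noise is present, the optimum (1.3) is improved in three respects at once. The yield rises by a factor greater than $m/A$, the mean effort falls below $A/2$, and the mean stock rises above $A/(2b)$. The yield gain holds at every mean effort in $(0,A)$. By Theorem 4.1(iii), it can be approached in expectation with ordinary effort rates.

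### (2) Continuous noise and jumps

The constant-effort curve depends on the noise only through $A$. The optimal curve also distinguishes noises with the same $A$ and $m$. By Theorem 4.3, every model with positive jumps gives a strictly larger optimal yield, at each mean effort in $(0,A)$, than its Brownian counterpart.

### (3) The parameters $(\beta,\lambda)$

Take the measure (1.2), fix $a,b,\tau,\beta$ and $\sigma>0$, and let $\lambda\downarrow0$. By dominated convergence, $A$ has a finite limit $A_0$. Suppose $A_0>0$. Then $Y^*$ stays bounded for every $\beta$. On the other hand, $m=a+\sigma\int_1^\infty z^{-\beta}e^{-\lambda z}dz$, so Corollary 4.1 gives, up to constant factors,
$$Y^\circ\asymp\begin{cases}\lambda^{\beta-1},&0<\beta<1,\\ \ln(1/\lambda),&\beta=1,\\ 1,&1<\beta<2.\end{cases}$$
Thus constant effort secures a vanishing fraction of the attainable yield exactly when $\beta\le1$.

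Several questions are left open. Negative jumps destroy the factorization (3.1), so our formulas do not cover catastrophes. We have not treated caps on instantaneous effort, or growth laws with several peaks. We also do not know whether a deterministic time-dependent effort can beat $Y^*$ when jumps are present.
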